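# Exact Reduction of Multivariable Linear Systems with Two Parameters or Two Delays: An Unbounded Gap, Hardness and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far a linear system with two affine parameters, or two incommensurate state delays, can be reduced without changing its structure or its transfer function. The systems have several inputs and outputs. Firstly, we construct stable, reachable and observable systems whose minimal orders are bounded by one constant, while the orders of their smallest exact Petrov-Galerkin projections are unbounded. Secondly, among stable, reachable and observable systems of order $n$, and for fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish those with an exact projection of order at most $n^{\varepsilon}$ from those with none of order at most $n^{1-\varepsilon}$. In the parametric case, this persists for inverse polynomial errors if the reduced matrices and the reduced nominal resolvent are polynomially bounded. Finally, no algorithm computes the least size of the parameter block in a linear fractional representation over $\mathbb R(s)$. All three results rest on a construction that forces the internal dynamics of a realization to solve prescribed polynomial equations.

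## 1. Introduction

The objects of this paper are multi-input multi-output systems with transfer functions

$$
\mathbf H(s,\mathbf p)=\mathbf C\,\mathcal K(s,\mathbf p)^{-1}\mathbf B,\qquad 
\mathcal K(s,\mathbf p)=s\mathbf E-\mathbf A_0-p_1\mathbf A_1-p_2\mathbf A_2, \tag{1.1}
$$

where the matrices are constant and $\det\mathcal K\not\equiv0$. The size $n$ of $\mathcal K$ is the order. The variables $p_1,p_2$ are either parameters or delay terms $e^{-h_1s},e^{-h_2s}$ with $h_1/h_2$ irrational. In both cases $s,p_1,p_2$ are algebraically independent, so we treat them as indeterminates.

As an illustration, consider

$$
\begin{aligned}
\dot x_1&=-x_1+u,& \dot x_2&=-x_2+p_1x_1,\\
\dot x_3&=-x_3+p_2x_1,& \dot x_4&=-x_4+x_1+\tau(p_2x_2-p_1x_3),
\end{aligned} \tag{1.2}
$$

with output $x_4$ and $\tau\ne0$. With $t=1/(s+1)$, we find

$$
\mathcal K^{-1}\mathbf B=[\,t,\ t^2p_1,\ t^2p_2,\ t^2\,]^T,\qquad 
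\mathbf C\mathcal K^{-1}=[\,t^2,\ \tau t^2p_2,\ -\tau t^2p_1,\ t\,].
$$

Both vectors have linearly independent entries, so the system is reachable and observable. Still, $\mathbf H=t^2$, and $x_2,x_3$ can be deleted. The gain $\tau$ is invisible because $p_1p_2=p_2p_1$, and it would remain invisible if it were a dynamical system of high order.

Structure-preserving model order reduction is mostly carried out by Petrov-Galerkin projection, see, e.g., [3, 6, 7]. Benner, Goyal and Pontes Duff [6] defined reachability and observability for a class containing (1.1) and based a reduction method on them. They conjectured that a reachable and observable non-parametric system has no smaller exact projection [6, Conjecture 3.1], and they proposed constructing minimal realizations by projection as a research problem. The delay version of (1.2) contradicts the conjecture, but it leaves the underlying questions open. Can projection come close to the minimal order, and can a good projection be found? For first-order systems, Kalman's theory answers both affirmatively [1]. For delay systems, an interpolant that is not a projection is given in [18].

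A related problem in robust control is to find a linear fractional representation with the smallest parameter block [5, 13]. For noncommuting parameters, it is solved by reachability and observability [2, 4]. For commuting ones, cancellations as in (1.2) are well known. Minimal realization is then known to lead to polynomial equations [14], and special cases have been solved [9]. Complexity results for the different problem of positive realization appear in [15].

We prove the following statements, which to our knowledge are new.

1. The order of the smallest exact projection of a stable, reachable and observable system (1.1) is not bounded by any function of the minimal order (Theorem 4.1).
2. For stable, reachable and observable systems with rational matrices, this order is NP-hard to approximate within a factor $n^{1-\varepsilon}$, for every fixed $\varepsilon>0$ (Theorem 4.2).
3. The least size of the parameter block in a real linear fractional representation, with no restriction on the dynamic order, is not computable (Theorem 4.4).

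The method is to impose polynomial equations on invisible subsystems such as $\tau$. It draws on ideas from other areas. Pairs of commuting matrices encode arbitrary matrix problems [12]. Varieties of invariant subspaces [16] and tensor decompositions [19] encode arbitrary equations. Twisted elliptic curves encode integers by rational functions [8].

The paper is organized as follows. Section 2 contains definitions and a projection result for first-order systems. In Section 3, we attach a transfer function to every system of quadratic equations and relate its realizations to the solutions. Section 4 derives the three statements, and Section 5 concludes. We use the following notation.

- $t=1/(s+1)$, and $\mathcal S$ is the ring of proper real rational functions without poles in $\operatorname{Re}s\ge0$.
- The degree of a rational function is the larger of the degrees of its coprime numerator and denominator.
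- $O_j$ stands for terms of total degree at least $j$ in two indeterminates $x,y$.

## 2. Preliminary Work

We call (1.1) *stable* if its matrices are real, $\mathbf E=\mathbf I$, $\mathbf A_0$ is Hurwitz, and $\det\mathcal K(s,\mathbf p)=\det(s\mathbf I-\mathbf A_0)$. This implies exponential stability for all parameter values and all delays. Following [6], the system is *reachable* if no constant vector $\mathbf q\neq0$ satisfies $\mathbf q^T\mathcal K^{-1}\mathbf B\equiv0$, and *observable* if none satisfies $\mathbf C\mathcal K^{-1}\mathbf q\equiv0$.

A *projection* of order $r$ is a system

$$
\hat{\mathcal K}=\mathbf W^T\mathcal K\mathbf V,\qquad \hat{\mathbf B}=\mathbf W^T\mathbf B,\qquad \hat{\mathbf C}=\mathbf C\mathbf V, \tag{2.1}
$$

with $\mathbf V,\mathbf W\in\mathbb C^{n\times r}$ and $\det\hat{\mathcal K}\not\equiv0$. It is *exact* if $\hat{\mathbf H}=\mathbf H$. Projection does not increase the ranks of $\mathbf A_1$ and $\mathbf A_2$. Our lower bounds use no other property of it.

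Let $\mathcal R$ be an integral domain. A *(linear fractional) representation* of size $(n_1,n_2)$ over $\mathcal R$ is a block matrix $G=(G_{ij})_{i,j=1}^3$ over $\mathcal R$, where $G_{11}$ and $G_{22}$ are square of sizes $n_1$ and $n_2$. It represents the power series $\Phi(x,y)$ that maps $u$ to $o$ in

$$
\begin{aligned}
z_1&=x\,(G_{11}z_1+G_{12}z_2+G_{13}u),\\
z_2&=y\,(G_{21}z_1+G_{22}z_2+G_{23}u),\\
o&=G_{31}z_1+G_{32}z_2+G_{33}u .
\end{aligned} \tag{2.2}
$$

Thus,

$$
\begin{aligned}
\Phi={}&G_{33}+xG_{31}G_{13}+yG_{32}G_{23}+x^2G_{31}G_{11}G_{13}+y^2G_{32}G_{22}G_{23}\\
&+xy\,(G_{31}G_{12}G_{23}+G_{32}G_{21}G_{13})+O_3 .
\end{aligned} \tag{2.3}
$$

Representations are *similar* if they differ by invertible changes of coordinates in $z_1$ and $z_2$.

Suppose that $\det(s\mathbf E-\mathbf A_0)\not\equiv0$ and $\mathbf A_i=\mathbf F_i\mathbf J_i$, where $\mathbf F_i$ has $n_i$ columns. Then

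$$
\mathbf G(s)=\mathbf J(s\mathbf E-\mathbf A_0)^{-1}\mathbf F,\qquad 
\mathbf F=\begin{bmatrix}\mathbf F_1&\mathbf F_2&\mathbf B\end{bmatrix},\quad 
\mathbf J=\begin{bmatrix}\mathbf J_1\\ \mathbf J_2\\ \mathbf C\end{bmatrix}, \tag{2.4}
$$

represents $\mathbf H$ in the variables $(x,y)=(p_1,p_2)$. Moreover,

$$
\det\mathcal K=\det(s\mathbf E-\mathbf A_0)\,\det\!\big(\mathbf I-(p_i\mathbf G_{ij})_{i,j=1}^2\big). \tag{2.5}
$$

We will need the fact that a large first-order system projects onto every small one. Results of this type go back to [10]. The following version suits our purpose.

**Theorem 2.1.** *Let $\mathbf F\in\mathbb R^{n\times m}$ have rank $m$, and let $\mathbf J\in\mathbb R^{q\times n}$ have rank $q$. Suppose that the minimal polynomial of $\mathbf A\in\mathbb R^{n\times n}$ has degree at least $2(r+2m+q)$. Then, for all real $\hat{\mathbf A},\hat{\mathbf F},\hat{\mathbf J}$ of sizes $r\times r$, $r\times m$, $q\times r$, there exist $\mathbf V,\mathbf W\in\mathbb R^{n\times r}$ with*

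$$
\mathbf W^T\begin{bmatrix}\mathbf V&\mathbf A\mathbf V&\mathbf F\end{bmatrix}=\begin{bmatrix}\mathbf I&\hat{\mathbf A}&\hat{\mathbf F}\end{bmatrix},\qquad \mathbf J\mathbf V=\hat{\mathbf J}.
$$

*Proof.* Put $\nu=r+2m+q$, and choose $v$ such that $v,\mathbf Av,\dots,\mathbf A^{2\nu-1}v$ are independent. Let $\mathcal U$ be the span of the vectors $\mathbf A^{2j}v$, $0\le j<\nu$. The map $(u,u')\mapsto u+\mathbf Au'$ is injective on $\mathcal U\times\mathcal U$. Hence, the pairs that it sends into $\operatorname{range}\mathbf F$ form a space of dimension at most $m$. Their components span a subspace $\mathcal U_0$ of dimension at most $2m$.

A complement of $\mathcal U_0$ in $\mathcal U$ meets $\ker\mathbf J$ in dimension at least $r$. Let $\mathbf V_1$ consist of $r$ independent vectors of this intersection. Then $[\mathbf V_1\ \ \mathbf A\mathbf V_1\ \ \mathbf F]$ has full column rank. Choose $\mathbf V_0$ with $\mathbf J\mathbf V_0=\hat{\mathbf J}$, and set $\mathbf V=\mathbf V_0+\lambda\mathbf V_1$. For large $\lambda$, the matrix $[\mathbf V\ \ \mathbf A\mathbf V\ \ \mathbf F]$ also has full column rank, so the equation for $\mathbf W$ is solvable. ∎

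## 3. Invariant Subspaces, Polynomial Equations and Realizations

This section translates polynomial equations into a realization problem. We begin with a problem on invariant subspaces, which serves as the intermediate step.

### 3.1. Commuting Matrices and Representations

Let $X,Y\in\mathcal R^{N\times N}$ commute. Split the coordinates as $\mathcal R^N=Q_1\oplus Q_2$, and let $P$ and $P'=I-P$ be the coordinate projectors onto $Q_1$ and $Q_2$. We take inputs $u=(a,b_1,b_2)\in Q_1\times Q_2\times Q_2$ and outputs $o=(\alpha,\beta,w)\in Q_1\times Q_1\times Q_2$. With the abbreviations

$$
\xi=\alpha+b_2,\qquad \eta=\beta+b_1,\qquad g=XYw-X\xi+Y\eta, \tag{3.1}
$$

consider the equations

$$
\alpha=xa,\qquad \beta=y(a+Pg),\qquad w=yb_2-xb_1+xyP'g. \tag{3.2}
$$

They have the form $o=\Psi o+\Psi'u$, where $\Psi$ and $\Psi'$ vanish at $x=y=0$. Hence, they define a power series $\Phi=(I-\Psi)^{-1}\Psi'$ with $\Phi(0,0)=0$.

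For a linear map $T:Q_1\to Q_2$, let $\Theta=P'-TP$. This is the projector onto $Q_2$ along the graph $\{v+Tv:v\in Q_1\}$. We define a representation $G_T$ of size $(N,N)$, with $z_1=(\alpha,q_1)$ and $z_2=(\beta,q_2)$ in $Q_1\times Q_2$, by (3.1) and

$$
\begin{aligned}
\alpha&=xa,& q_1&=x\,\Theta(\eta+Xq_2),\\
\beta&=y(a+Pg),& q_2&=y\,\Theta(\xi+Yq_1),\qquad w=q_2-q_1 .
\end{aligned} \tag{3.3}
$$

The next result shows that every smallest possible representation of $\Phi$ arises in this way.

**Theorem 3.1.**

1. *$G_T$ represents $\Phi$ if and only if the graph of $T$ is invariant under $X$ and $Y$.*
2. *The coefficients of $x$ and of $y$ in $\Phi$ have rank $N$. Thus, every representation of $\Phi$ has $n_1,n_2\ge N$.*
3. *Every representation $\hat G$ of $\Phi$ of size $(N,N)$ over $\mathcal R$ is similar to some $G_T$, and $T$ is the block of $\hat G_{31}\hat G_{12}\hat G_{23}$ that maps $a$ to $w$.*

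*Proof.* Put $R_X=\Theta X(I-\Theta)$ and $R_Y=\Theta Y(I-\Theta)$. Both vanish on $Q_2$, and the graph is invariant exactly when both are zero. Substituting the equations for $q_1$ and $q_2$ into each other gives

$$
\begin{aligned}
w&=y\Theta\xi-x\Theta\eta+xy\big[\Theta Y\Theta(\eta+Xq_2)-\Theta X\Theta(\xi+Yq_1)\big]\\
&=\Theta(y\xi-x\eta+xyg)+xy\,e,
\end{aligned}
$$

where we used $XY=YX$ and set

$$
e=R_X(\xi+Yq_1)-R_Y(\eta+Xq_2).
$$

By the equations for $\alpha$ and $\beta$, we have $P(y\xi-x\eta+xyg)=y\alpha-x\beta+xyPg=0$. Therefore, $w=yb_2-xb_1+xyP'g+xy\,e$. Comparing with (3.2), the output $o$ of $G_T$ satisfies

$$
(I-\Psi)(o-\Phi u)=(0,0,xy\,e). \tag{3.4}
$$

If $R_X=R_Y=0$, then $o=\Phi u$. Conversely, for $b_1=b_2=0$ we have $\xi=xa$, $\eta=ya+O_2$ and $q_i=O_2$, so that

$$
e=xR_Xa-yR_Ya+O_2. \tag{3.5}
$$

Thus, if $o=\Phi u$ for all inputs, then $R_X$ and $R_Y$ vanish on $Q_1$ as well. This proves the first claim.

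For arbitrary inputs we have $e=O_1$, because $R_Xb_2=R_Yb_1=0$. By (3.4), every $G_T$ reproduces $\Phi$ up to $O_3$. Let $G$ denote $G_T$ for $T=0$. From (3.3), we read off

$$
\begin{aligned}
G_{13}u&=(a,\,b_1),& G_{23}u&=(a+PYb_1-PXb_2,\ b_2),\\
G_{31}z_1&=(\alpha,0,-q_1),& G_{32}z_2&=(0,\beta,q_2).
\end{aligned} \tag{3.6}
$$

For $i=1,2$, the block $G_{i3}$ has a right inverse $G_{i3}^-$ and $G_{3i}$ has a left inverse $G_{3i}^-$ over $\mathcal R$. The second claim now follows from (2.3).

For the third claim, (2.3) gives $\hat G_{33}=0$ and $\hat G_{3i}\hat G_{i3}=G_{3i}G_{i3}$. Hence, the square matrices $S_i=G_{3i}^-\hat G_{3i}$ and $S_i'=\hat G_{i3}G_{i3}^-$ satisfy

$$
S_iS_i'=I,\qquad S_i\hat G_{i3}=G_{i3},\qquad \hat G_{3i}S_i'=G_{3i}.
$$

After a similarity, $\hat G$ therefore has the blocks (3.6). The coefficients of $x^2$ and $y^2$ then give $\hat G_{ii}=G_{ii}$. The coefficient of $xy$ gives

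$$
G_{31}(\hat G_{12}-G_{12})G_{23}+G_{32}(\hat G_{21}-G_{21})G_{13}=0.
$$

The first two block rows of this identity show that

$$
(\hat G_{12}-G_{12})z_2=(0,\,U_1\beta+U_2q_2),\qquad (\hat G_{21}-G_{21})z_1=(0,\,U_3\alpha+U_4q_1)
$$

for some matrices $U_j$. The third block row reads

$$
U_1(a+PYb_1-PXb_2)+U_2b_2=U_3a+U_4b_1 .
$$

Thus $U_3=U_1$, and $U_2=U_1PX$, $U_4=U_1PY$ on $Q_2$. With $T=-U_1$, the two corrections are $-T(\beta+PXq_2)$ and $-T(\alpha+PYq_1)$. These are exactly the terms of (3.3) that contain $T$, so $\hat G=G_T$. Finally, $\hat G_{31}\hat G_{12}\hat G_{23}$ is unchanged by similarity, and for $G_T$ it maps $(a,0,0)$ to $(0,0,Ta)$. ∎

### 3.2. From Quadratic Equations to Commuting Matrices

Let $\mathcal F$ be a *quadratic system*, that is, a set of $h\geq1$ equations of degree at most two in unknowns $\tau=(\tau_1,\dots,\tau_d)$, $d\geq1$. Every polynomial system takes this form once new unknowns are introduced for monomials.

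We add unknowns $\sigma_\nu$ and equations $\sigma_\nu-\tau_\nu=0$, and we replace each $\tau_\mu\tau_\nu$ by $\sigma_\mu\tau_\nu$. With $k=h+d-1$, this yields the equivalent system

$$
\begin{bmatrix}1&\sigma^T\end{bmatrix}M_j\begin{bmatrix}1\\ \tau\end{bmatrix}=0,\qquad j=0,\dots,k. \tag{3.7}
$$

The entries of $M_j$ are $0$, $\pm1$, or coefficients of $\mathcal F$.

Take copies $Z_{ij}$ of $\mathcal R^{d+1}$ for $i,j\ge0$ with $i+j<k$, and one further copy $Z_*$, each with basis $e_0,\dots,e_d$. We give $Z_{ij}$ the *level* $i+j$ and $Z_*$ the level $k$. Their direct sum is $\mathcal R^N$, where

$$
N=(d+1)\big(\tfrac12k(k+1)+1\big)\le(h+d)^3 .
$$

Define $X$ and $Y$ as follows.

- If $i+j<k-1$, they map $Z_{ij}$ identically onto $Z_{i+1,j}$ and $Z_{i,j+1}$, respectively.
- If $i+j=k-1$, they map $Z_{ij}$ into $Z_*$ by $M_j$ and $M_{j+1}$, respectively.
- They vanish on $Z_*$.

Then $X$ and $Y$ commute and raise the level by one. The product $X^{k-j}Y^j$ acts as $M_j:Z_{00}\to Z_*$ and vanishes on all other summands. Let $Q_1$ be spanned by the vectors $e_0$ of all $Z_{ij}$ and by $e_1,\dots,e_d\in Z_*$. The remaining basis vectors span $Q_2$.

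The matrix $\Psi$ of Section 3.1 now raises levels. Consequently,

$$
\Phi=\sum_{j=0}^k\Psi^j\Psi' \tag{3.8}
$$

is a matrix polynomial.

**Lemma 3.2.**

1. *For every solution $\tau\in\mathcal R^d$ of $\mathcal F$, there is a level-preserving $T$ with invariant graph. Each of its entries is $0$ or $\pm\tau_\nu$, and every $\tau_\nu$ occurs.*
2. *If $T$ is any map with invariant graph, then $d$ of its entries, in fixed positions, solve $\mathcal F$.*

*Proof.* For the first claim, set $Te_0=(0,\tau)$ in each $Z_{ij}$ and $Te_\nu=-\tau_\nu e_0$ in $Z_*$. The graph is the sum of the lines through $(1,\tau)$ in the $Z_{ij}$ and the kernel of $[1\ \ \tau^T]$ in $Z_*$. It is invariant by (3.7).

For the second claim, let $v=e_0+Te_0$ with $e_0\in Z_{00}$, and write its $Z_{00}$-component as $(1,\tau)$. By invariance, $\Theta$ annihilates the vectors $X^{k-j}Y^jv=M_j(1,\tau)\in Z_*$. The row of $\Theta$ belonging to $e_0\in Z_*$, restricted to $Z_*$, has the form $[1\ \ \sigma^T]$. Hence, $(\sigma,\tau)$ solves (3.7). ∎

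### 3.3. Realizations with Least Parameter Ranks

From now on, the coefficients of $\mathcal F$ lie in $\mathbb R[t]$. We define

$$
\mathbf H_{\mathcal F}(s,\mathbf p)=t\,\Phi(t^2p_1,t^2p_2). \tag{3.9}
$$

This transfer function has at most $2N$ inputs and at most $2N$ outputs. It depends only on the equations, and it is defined even if they have no solution.

**Theorem 3.3.**

1. *$\mathbf H_{\mathcal F}$ has a stable realization whose order is bounded by a polynomial in $h$, $d$ and the largest degree of the coefficients. It is computable if the coefficients lie in $\mathbb Q[t]$.*
2. *Every solution $\tau\in\mathcal S^d$ of $\mathcal F$ yields a stable, reachable and observable realization $\Sigma(\tau)$ of $\mathbf H_{\mathcal F}$ with $\operatorname{rank}\mathbf A_i\le N$ for $i=1,2$.*
3. *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. If $\mathbf H_{\mathcal F}$ has a representation over $\mathbb K(s)$ with $n_1+n_2\le2N$, then $\mathcal F$ has a solution over $\mathbb K(s)$.*
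4. *If $\mathbf H_{\mathcal F}$ has a realization (1.1) over $\mathbb K$ of order $r$ with $\operatorname{rank}\hat{\mathbf A}_1+\operatorname{rank}\hat{\mathbf A}_2\le2N$, then $\mathcal F$ has a solution over $\mathbb K(s)$ whose entries have degree at most $3r+2$.*

*Proof.* (1) By (3.8), the entries of $\mathbf H_{\mathcal F}$ are polynomials in $t,p_1,p_2$ of polynomially bounded degree. Each monomial $t^jp_1^\mu p_2^\nu$ that occurs satisfies $j>\mu+\nu$. It is realized by a cascade of $j$ states,

$$
(s+1)x_1=u,\qquad (s+1)x_{i+1}=\pi_ix_i,\qquad \pi_i\in\{1,p_1,p_2\}.
$$

Connecting these cascades in parallel gives the realization.

(2) Let $T$ be given by Lemma 3.2(1), and put

$$
\mathbf G=\operatorname{diag}(tI,\,t^2I,\,tI)\;G_T\;\operatorname{diag}(tI,\,I,\,I). \tag{3.10}
$$

This matrix is strictly proper and has entries in $\mathcal S$. The scaling multiplies each variable by $t^2$ and the output by $t$. By Theorem 3.1(1), $\mathbf G$ therefore represents $\mathbf H_{\mathcal F}$. Take a minimal first-order realization $\mathbf G=\mathbf J(s\mathbf I-\mathbf A_0)^{-1}\mathbf F$, partition it as in (2.4), and set $\mathbf A_i=\mathbf F_i\mathbf J_i$. This defines $\Sigma(\tau)$, and $\mathbf A_0$ is Hurwitz.

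Order the coordinates of $(z_1,z_2)$ by level, placing $\alpha,\beta$ before $q_1,q_2$ within each level. In (3.3), each coordinate then depends only on earlier ones and on the input. So the second determinant in (2.5) equals one, and $\Sigma(\tau)$ is stable.

With $\mathbf R=(s\mathbf I-\mathbf A_0)^{-1}$, we have

$$
\mathcal K^{-1}\mathbf B=\mathbf R\mathbf B+p_1\mathbf R\mathbf F_1\mathbf G_{13}+p_2\mathbf R\mathbf F_2\mathbf G_{23}+\text{higher-order terms in }\mathbf p .
$$

By (3.6), $\mathbf G_{13}$ and $\mathbf G_{23}$ have full row rank. Thus $\mathbf q^T\mathcal K^{-1}\mathbf B\equiv0$ implies $\mathbf q^T\mathbf R\mathbf F\equiv0$, and minimality gives $\mathbf q=0$. Observability follows in the same way, since $\mathbf G_{31}$ and $\mathbf G_{32}$ have full column rank.

(3) If $\hat{\mathbf G}$ represents $\mathbf H_{\mathcal F}$, then

$$
\hat G=\operatorname{diag}(t^{-2}I,\,t^{-2}I,\,t^{-1}I)\,\hat{\mathbf G} \tag{3.11}
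$$

represents $\Phi$. Apply Theorem 3.1 and Lemma 3.2(2) with $\mathcal R=\mathbb K(s)$. They show that $d$ entries of

$$
(s+1)^5\,\hat{\mathbf G}_{31}\hat{\mathbf G}_{12}\hat{\mathbf G}_{23} \tag{3.12}
$$

solve $\mathcal F$.

(4) The product of $\det\hat{\mathcal K}$ with a minor of $\mathbf H_{\mathcal F}$ is, up to sign, the determinant of $\hat{\mathcal K}$ bordered by rows of $\hat{\mathbf C}$ and columns of $\hat{\mathbf B}$. Its degree in $p_i$ is therefore at most $\operatorname{rank}\hat{\mathbf A}_i$. The minors of $\mathbf H_{\mathcal F}$ are polynomials in $\mathbf p$. By Theorem 3.1(2), some $N\times N$ minor contains the monomial $p_i^N$. Hence,

$$
\deg_{p_i}\det\hat{\mathcal K}+N\le\operatorname{rank}\hat{\mathbf A}_i,\qquad i=1,2.
$$

It follows that both ranks equal $N$ and that $\det\hat{\mathcal K}=\det(s\hat{\mathbf E}-\hat{\mathbf A}_0)\not\equiv0$.

Thus, (2.4) provides a representation $\hat{\mathbf G}$ of size $(N,N)$. Its entries have a common denominator of degree at most $r$ and numerators of degree at most $r-1$. The entries of (3.12) then have degree at most $3r+2$. ∎

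Theorem 3.3 separates two quantities. The minimal order is controlled by the size of the equations, whereas the order of an exact projection of $\Sigma(\tau)$ is bounded below by the degrees of their solutions.

### 3.4. Note on Approximate Realizations

In the parametric case, the last part of Theorem 3.3 has a quantitative version. For a system $\hat\Sigma$ of the form (1.1), let

$$
\gamma(\hat\Sigma)=\max\Big\{1,\ \|\hat{\mathbf A}_1\|,\ \|\hat{\mathbf A}_2\|,\ \|\hat{\mathbf B}\|,\ \|\hat{\mathbf C}\|,\ \sup_{|\omega|\le1}\|(\mathrm i\omega\hat{\mathbf E}-\hat{\mathbf A}_0)^{-1}\|\Big\},
$$

with $\gamma=\infty$ if one of the inverses does not exist. By the *error* of $\hat\Sigma$ we mean the supremum of $\|\mathbf H(\mathrm i\omega,\mathbf p)-\hat{\mathbf H}(\mathrm i\omega,\mathbf p)\|$ over all $(\omega,\mathbf p)\in[-1,1]^3$ at which $\hat{\mathcal K}$ is invertible.

**Theorem 3.4.** *There is an absolute constant $c_0$ with the following property. Suppose that the coefficients of $\mathcal F$ have modulus at most one on the segment $\mathrm i[-1,1]$. Let $\hat\Sigma$ have order $r$, ranks $\operatorname{rank}\hat{\mathbf A}_i\le N$ for $i=1,2$, finite $\gamma=\gamma(\hat\Sigma)$, and error at most $\delta$ with respect to $\mathbf H_{\mathcal F}$. If*

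$$
0<\delta':=(N\gamma)^{c_0}\delta^{1/4}\le1,
$$

*then there are rational functions of degree at most $3r+2$, without poles on the segment, that satisfy every equation of $\mathcal F$ up to $\delta'$ on the segment.*

*Proof.* Factor $\hat{\mathbf A}_i=\hat{\mathbf F}_i\hat{\mathbf J}_i$ with inner dimension $N$ and factors of norm at most $\gamma$. Define $\hat{\mathbf G}$ by (2.4) and $\hat G$ by (3.11). Our candidates are the same $d$ entries of (3.12) as before. They have the stated degree and no poles on the segment.

Fix a point $s$ of the segment. We call a quantity *moderate* if its norm is at most $(N\gamma)^c$, and we write $A\approx A'$ if $\delta^{-1/4}(A-A')$ is moderate. The absolute constant $c$ will be increased a bounded number of times, and $c_0$ is chosen last. The matrix $\hat G$ is moderate. Every product of factors $X$ and $Y$ has blocks $0$, $I$ or $M_j$, so its norm is at most $N$.

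By Neumann series, $\hat{\mathbf H}-\mathbf H_{\mathcal F}$ is holomorphic in $\mathbf p$ and moderate on a polydisc of radius $(N\gamma)^{-c}$. On the real square $|p_i|\le\delta^{1/4}$, its cubic Taylor polynomial is therefore bounded by a moderate multiple of $\delta$. After rescaling the square, equivalence of norms on cubic polynomials shows that its coefficients are $\approx0$. So the series represented by $\hat G$ agrees with $\Phi$ up to degree three in the sense of $\approx$.

We now follow the proof of Theorem 3.1(3). The one-sided inverses of the blocks (3.6) can be chosen moderate. From $S_iS_i'\approx I$, we see that $S_i$ has a moderate inverse. Every remaining step multiplies an identity by moderate matrices or extracts a block. Hence, after the similarity, $\hat G\approx G_T$, where $T$ is the block of $\hat G_{31}\hat G_{12}\hat G_{23}$ that maps $a$ to $w$. Then (3.4) and (3.5) give $R_X\approx0$ and $R_Y\approx0$.

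It remains to follow Lemma 3.2(2) without a loss that is exponential in $k$. For a word $\Omega=X_1\cdots X_j$ with $X_i\in\{X,Y\}$ and $j\le k$, put $\langle\Omega\rangle=\Theta X_1\Theta\cdots\Theta X_j\Theta$. For the empty word, this is $\Theta$. Telescoping gives

$$
\Theta\Omega-\langle\Omega\rangle=\sum_{i=1}^j\langle X_1\cdots X_{i-1}\rangle\,R_{X_i}\,X_{i+1}\cdots X_j .
$$

For large $c_0$, we have $2kN\max(\|R_X\|,\|R_Y\|)\le1$. Induction on $j$ then yields $\|\langle\Omega\rangle\|\le2N\|\Theta\|$, and hence $\Theta\Omega\approx\langle\Omega\rangle$. The vector $v$ in the proof of Lemma 3.2(2) is moderate and satisfies $\Theta v=0$. Therefore, $\Theta X^{k-j}Y^jv\approx0$ for all $j$. So (3.7), and with it $\mathcal F$, holds in the sense of $\approx$. ∎

## 4. Consequences for Model-Order Reduction

We now apply Section 3 to three families of equations. Two of them use the following observation. Given finitely many real rational functions, choose real $\lambda_0$ and $\lambda_1>0$ such that the disc $|\lambda-\lambda_0|\le\lambda_1$ contains none of their poles. Since $|t|\le1$ for $\operatorname{Re}s\ge0$, the substitution

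$$
\lambda=\lambda_0+\lambda_1t \tag{4.1}
$$

turns them into elements of $\mathcal S$. It preserves degrees.

### 4.1. Projection and the Minimal Order

We first use equations of fixed size whose solutions all have large degree.

**Theorem 4.1.** *There is a constant $r_0$ such that, for every integer $D\ge1$, there is a stable, reachable and observable system (1.1), with 195 inputs and 135 outputs, that has the following properties.*

1. *Its transfer function has a stable realization (1.1) of order at most $r_0$.*
2. *Each of its exact projections, including complex and unstable ones, has order at least $(D-2)/3$.*

*Proof.* Fix $\omega>0$ with $\omega^2$ irrational. For $j\ge1$, let $\wp_j$ be the Weierstrass function of the lattice $\Lambda_j=\frac1j\mathbb Z+\mathrm i\omega\mathbb Z$. Then $(\wp_j')^2=f_j(\wp_j)$, where $f_j$ is a real cubic with distinct roots.

The function $\wp_D$ is even and $\Lambda_1$-periodic, so $\wp_D=\varrho(\wp_1)$ for a rational function $\varrho$. This function is real, because $\wp_1$ and $\wp_D$ are real on the real axis. Differentiation gives $f_D(\varrho)=f_1\cdot(\varrho')^2$.

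Choose (4.1) for the functions $\varrho$, $\varrho'$ and $1/\varrho'$. Let $\mathcal F$ be the system

$$
f_D(\phi)=f_1(\lambda)\,\psi^2,\qquad \psi\chi=1 \tag{4.2}
$$

in the unknowns $\phi,\psi,\chi$, made quadratic by one further unknown for $\phi^2$. Here $h=3$ and $d=4$, and the coefficients have degree at most three in $t$. Theorem 3.3(1) gives the first property with $r_0$ independent of $D$. Also, $\dim Q_1=25$ and $\dim Q_2=85$, which gives the numbers of inputs and outputs.

The solution $\phi=\varrho(\lambda)$, $\psi=\varrho'(\lambda)$, $\chi=1/\psi$ lies in $\mathcal S$. We take the corresponding system from Theorem 3.3(2). By Theorem 3.3(4), it suffices to show that $\deg\phi\ge D$ for every solution of (4.2) over $\mathbb C(s)=\mathbb C(\lambda)$.

Since $\psi\neq0$, the function $f_1\psi^2$ has odd order at the roots of $f_1$. So $\phi$ is not constant. The map $(\lambda,v)\mapsto(\phi(\lambda),\psi(\lambda)v)$ sends the curve $v^2=f_1(\lambda)$ to the curve $v^2=f_D(\lambda)$. It defines a nonconstant holomorphic map $\mathbb C/\Lambda_1\to\mathbb C/\Lambda_D$. Its degree is $\deg\phi$, because the first coordinate has degree two on both curves.

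Such a map has the form $z\mapsto\mu z+z_0$ with $\mu\ne0$ and $\mu\Lambda_1\subseteq\Lambda_D$. Comparing areas, its degree is $|\mu|^2D$. Write $\mu=j/D+\mathrm il\omega$ with integers $j,l$. Then

$$
\mathrm i\omega\mu=-l\omega^2+\mathrm i\omega j/D\in\Lambda_D .
$$

As $\omega^2$ is irrational, $l=0$, and $j/D$ is an integer. Hence, $|\mu|\ge1$ and $\deg\phi\ge D$. ∎

Thus, projection cannot in general reach, or even approach, the minimal order. This holds however $\mathbf V$ and $\mathbf W$ are chosen, and regardless of computational cost. For large $D$, the small realization needs parameter matrices of higher total rank, and projection cannot supply them.

### 4.2. Finding a Good Projection

Next, we lower the aim and compare a projection only with other projections.

**Theorem 4.2.** *There is an absolute constant $c$ such that the following holds for every fixed $0<\varepsilon<1/2$. Given a stable, reachable and observable system (1.1) of order $n$ with rational matrices, it is NP-hard to distinguish between two cases.*

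- *(a) There is a stable exact projection $\hat\Sigma$ of order at most $n^\varepsilon$, with $\gamma(\hat\Sigma)\le n$.*
- *(b) No projection $\hat\Sigma$ of order at most $n^{1-\varepsilon}$ is exact. In the parametric case, each of them with finite $\gamma(\hat\Sigma)$ has error at least $(n\gamma(\hat\Sigma))^{-c}$.*

*Proof.* We reduce from monotone one-in-three satisfiability, which is NP-complete [17], [11, Problem LO4]. An instance consists of triples of Boolean variables $\theta_i$, $i\geq1$. It asks for an assignment that makes exactly one variable in each triple true. Let $\ell$ be the total number of variables and triples. By padding, we may assume that $\ell$ is large.

Put $L=\lceil\kappa\log_2\ell\rceil$ and $D=2^L$, where $\kappa>3/\varepsilon$ is a sufficiently large constant. With $\zeta=2t-1=(1-s)/(1+s)$, let $\mathcal F$ consist of

$$
\begin{aligned}
&\theta_i^2=\theta_i\quad(i\ge0),&&\theta_{i_1}+\theta_{i_2}+\theta_{i_3}=\theta_0\quad\text{for each triple},\\
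&\phi_0=(1-\theta_0)\zeta,&&\phi_\nu=\phi_{\nu-1}^2\quad(1\le\nu\le L).
\end{aligned}
$$

Then $N=O(\ell^3)$, and so $N=o(D^\varepsilon)$.

The system $\mathcal F$ always has the solution $\tau$ given by $\theta_i=0$ and $\phi_\nu=\zeta^{2^\nu}$. The reduction outputs $\Sigma(\tau)$. The matrix $\mathbf G$ in (3.10) has at most $4N$ rows and columns. It is a polynomial in $t$ of degree between $D$ and $D+4$, with integer coefficients of polynomial length. A minimal realization is therefore computable in polynomial time from its block Hankel matrix. The minimal polynomial of $\mathbf A_0$ has degree at least $D$, and

$$
D\le n\le4N(D+4).
$$

For large $\ell$, it follows that

$$
20N\le n^\varepsilon,\qquad 64N\le D,\qquad 3n^{1-\varepsilon}+2<D/2. \tag{4.3}
$$

*Satisfiable instances.* There is a constant solution $\hat\tau$ with $\theta_0=1$ and all $\phi_\nu=0$. Its matrix (3.10) has degree at most five in $t$, with coefficients bounded by a fixed power of $N$. It has a block shift realization of order at most $20N$, with state matrix $\mathbf S-\mathbf I$, where $\|\mathbf S\|\le1$ and $\mathbf S^5=0$. Removing the unreachable and unobservable parts in orthonormal bases preserves these properties and does not increase norms. We obtain $\Sigma(\hat\tau)$ with order $r\le20N$ and with $\gamma$ bounded by a fixed power of $N$. Thus $\gamma\le n$ if $\kappa$ is large enough.

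To see that $\Sigma(\hat\tau)$ is a projection of $\Sigma(\tau)$, we check the rank conditions of Theorem 2.1.

Suppose that $\mathbf F(z_1,z_2,u)=0$ for a constant vector. Then $G_T(tz_1,z_2,u)=0$. The last block row gives $t\alpha=0$, $\beta=0$ and $q_2=tq_1$. Hence $z_1=z_2=0$, and (3.6) gives $u=0$.

Suppose that $(v_1^T,v_2^T,v_3^T)\mathbf J=0$ for a constant vector. The last block column of (3.10) gives $v_1^TG_{13}+tv_2^TG_{23}=0$. By (3.6), the columns belonging to $a$ show that the $Q_1$-parts of $v_1$ and $v_2$ vanish. The columns belonging to $b_1$ and $b_2$ then show that their $Q_2$-parts vanish. Finally, $v_3=0$, since $[G_{31}\ \ G_{32}]$ has full row rank.

By (4.3), we have $2(r+2m+q)\le64N\le D$ in the notation of Theorem 2.1. Hence, that theorem projects the triple $(\mathbf A_0,\mathbf F,\mathbf J)$ of $\Sigma(\tau)$ onto the triple of $\Sigma(\hat\tau)$. In particular, $\mathbf W^T\mathbf A_i\mathbf V=\hat{\mathbf F}_i\hat{\mathbf J}_i$, and case (a) holds.

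*Unsatisfiable instances.* Every solution over $\mathbb C(s)$ has $\theta_i\in\{0,1\}$. Hence, it has $\theta_0=0$ and $\phi_L=\zeta^D$. By Theorem 3.3(4) and (4.3), no projection of order $r\le n^{1-\varepsilon}$ is exact.

Suppose that such a projection has error less than $\delta=(n\gamma)^{-c}$. Since $N,D\le n$, Theorem 3.4 applies with $\delta'\le1/(10D^2)$ if $c$ is large enough. At each point of the segment $\mathrm i[-1,1]$, every $\theta_i$ is then within $2\delta'$ of $0$ or $1$. The rounded values satisfy the equations for the triples exactly. Therefore, $|\theta_0|\le2\delta'$.

Let $\epsilon_\nu=|\phi_\nu-\zeta^{2^\nu}|$. Since $|\zeta|=1$, we have $\epsilon_0\le3\delta'$, and $\epsilon_{\nu+1}\le3\epsilon_\nu+\delta'$ as long as $\epsilon_\nu\le1$. By induction, $\epsilon_L\le3\cdot4^L\delta'<1$.

On the segment, $\zeta^D$ takes the values $\pm1$ alternately at $D+1$ points. So $\operatorname{Re}\phi_L(\mathrm i\omega)$ has at least $D$ sign changes. It is a rational function of $\omega$ of degree at most $2(3r+2)$, which contradicts (4.3). Thus, case (b) holds. ∎

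**Corollary 4.3.** *Let $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does the following. Given a system as in Theorem 4.2 and an integer $r$, it returns rational $\mathbf V,\mathbf W$ defining a projection of order at most $n^{1-\varepsilon}r$, and this projection is exact whenever an exact projection of order at most $r$ exists.*

*Proof.* Use Theorem 4.2 with $\varepsilon/2$, and run the algorithm with $r=\lfloor n^{\varepsilon/2}\rfloor$. The result is exact in case (a) and is not exact in case (b). Exactness is an identity between products of determinants in three variables. It can be tested in polynomial time by evaluation on a grid. ∎

For stable first-order systems, the $\mathcal H_\infty$ error of balanced truncation is within a factor $2n$ of the best error of the same order [1]. Unless $\mathrm P=\mathrm{NP}$, Corollary 4.3 excludes any such multiplicative guarantee for polynomial-time projection methods for (1.1), even with a much larger reduced order.

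**Remark 4.1.** In both cases of Theorem 4.2, the reachable and observable subspaces are $\mathbb C^n$ and $\mathbf E=\mathbf I$. The rank test of [6, Section 3.4] therefore returns $n$ in both cases.

**Remark 4.2.** Fix one unsatisfiable instance in the above proof and let $L$ grow. By Theorem 3.3(1), the minimal order is polynomial in $L$. Yet, in the parametric case and for large $L$, every projection with $3r+2<2^{L-1}$ and finite $\gamma$ has error at least $(n\gamma)^{-c}$. This is an approximate counterpart of Theorem 4.1, with rational matrices.

### 4.3. The Least Size of the Parameter Block

Finally, we count parameter channels, or delay elements, and leave the dynamic order free. With one parameter, a representation over $\mathbb R(s)$ is an ordinary state-space realization over that field. Its least size is then the rank of a Hankel matrix and is computable.

For two parameters, we use the following theorem of Denef [8]: *no algorithm decides whether a polynomial equation with coefficients in $\mathbb Z[\lambda]$ has a solution in the field $\mathbb R(\lambda)$.*

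**Theorem 4.4.** *No algorithm, given a stable system (1.1) with rational matrices and an integer $N$, distinguishes between the following cases for its transfer function $\mathbf H$.*

- *(a) $\mathbf H$ has a stable realization with $\operatorname{rank}\mathbf A_1,\operatorname{rank}\mathbf A_2\le N$, and hence a representation of size $(N,N)$ over $\mathcal S$.*
- *(b) Every real realization (1.1) of $\mathbf H$ has $\operatorname{rank}\mathbf A_1+\operatorname{rank}\mathbf A_2>2N$, and every representation of $\mathbf H$ over $\mathbb R(s)$ has $n_1+n_2>2N$.*

*In particular, the least block size $n_1+n_2$ is not computable. This holds whether the entries of the representation are arbitrary, proper, or proper and stable real rational functions.*

*Proof.* Let $f(\lambda,\tau)=0$ be an equation as in Denef's theorem. We regard $\lambda$ as a further unknown and consider

$$
f(\lambda,\tau)=0,\qquad \lambda=\lambda_0+\lambda_1t,\qquad \lambda_0^3+\mu_0^3=1,\qquad \lambda_1^3+\mu_1^3=1,\qquad \lambda_1\chi=1 .
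$$

Let $\mathcal F$ be the associated quadratic system. Its coefficients lie in $\mathbb Z[t]$. By Theorem 3.3(1), we can compute $N$ and a stable realization of $\mathbf H_{\mathcal F}$ with rational matrices.

Suppose that $f=0$ has a solution $\tau(\lambda)$ over $\mathbb R(\lambda)$. Choose constants $\lambda_0,\lambda_1$ as in (4.1), and take for $\mu_i$ the real cube root of $1-\lambda_i^3$. This gives a solution of $\mathcal F$ in $\mathcal S$, and Theorem 3.3(2) yields case (a).

Conversely, suppose that case (b) fails. By Theorem 3.3(3) or (4), $\mathcal F$ has a solution over $\mathbb R(s)$. The Fermat cubic has genus one, so $\lambda_0$ and $\lambda_1$ are real constants, and $\lambda_1\neq0$. Thus $\mathbb R(s)=\mathbb R(\lambda)$, and $f=0$ is solvable over $\mathbb R(\lambda)$. An algorithm that distinguishes (a) from (b) would therefore contradict Denef's theorem. ∎

**Remark 4.3.** For a fixed order, the existence of a real realization with prescribed ranks is a first-order statement over $\mathbb R$, and it is decidable by Tarski's theorem. Hence, the order needed to attain the ranks in case (a) is not bounded by any computable function of the input.

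## 5. Conclusions

In this paper, we have shown that realizations of multivariable systems with two parameters, or two incommensurate delays, can encode arbitrary polynomial equations over the rational functions. Consequently, exact projection can miss the minimal order by an unbounded amount, the least order of an exact projection is NP-hard to approximate, and the least size of a real parameter block is not computable. These are worst-case statements, and they do not conflict with the good performance of projection methods on benchmark problems.

Three questions remain. Our constructions use several inputs and outputs, and we do not know whether the results hold for scalar transfer functions with two parameters. The error bound in Theorem 4.2 depends on $\gamma$, so it does not exclude accurate but very ill-conditioned projections. Finally, the proof of Theorem 4.4 does not cover representations with complex coefficients.
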